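# Best Responses at the Cost of One Sampled Traversal

Claude

*Autonomous unpublished manuscript*

## Abstract

External sampling traverses a game by trying every action of one player and sampling everything else. If that player moves $H$ times and has $A$ actions, a traversal touches about $A^H$ nodes, however many different things the player might observe. One traversal yields only a noisy gradient, and the known guarantees for computing a best response, or the exploitability of a strategy, are exponentially larger. We show that this extra exponential factor is unnecessary. Given a sampler for the player's next observation, the best-response value can be estimated to any inverse-polynomial accuracy in time $O((A+\delta)^H)$, for every $\delta>0$. The base $A$ is optimal. Equivalently, planning in an arbitrary finite-horizon Markov decision process has the same exponential cost as planning in a deterministic one. The algorithm lazily replays a stochastic regret minimizer, and the main step is to show that a number of iterations sublinear in $H$ suffices.

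## 1 Introduction

Extensive-form games (EFGs) that are too large to traverse are usually solved by sampling. Monte-Carlo counterfactual regret minimization (Lanctot et al., 2009) is the standard method, and Farina, Kroer, and Sandholm (2020) showed that its regret minimizer and its gradient estimator can be chosen separately. Their first example of an estimator is *external sampling*, which branches on the actions of one player and samples those of chance and the opponent. Suppose that the player moves $H$ times, has $A$ actions, and receives one of $B$ observations after each move. A sampled traversal then has size about $A^H$, and a full traversal has size $(AB)^H$.

This saving does not carry over to the total running time. A table of regrets learns only at information sets that are visited repeatedly, so the number of iterations grows with $B^H$. The difficulty is present even when the opponent is fixed and we only want a *best response*. It therefore also affects evaluation, since the saddle-point gap by which solvers are compared is a sum of two best-response values. The standard way to compute that gap is a full traversal (Johanson et al., 2011).

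Computing a best response by sampling is the same problem as planning in a Markov decision process with a generative model. Kearns, Mansour, and Ng (2002) solved it with $(AH/\epsilon)^{O(H)}$ samples, independently of $B$, and showed that an exponential dependence on $H$ is necessary. Adaptive planners (Grill et al., 2016; Jonsson et al., 2020) are faster on favorable instances, but for finite $B$ their worst-case guarantees still grow by a factor $AB$ per level. Multilevel Monte Carlo (Giles, 2008; Beck et al., 2023; Syed and Wang, 2023; Şen et al., 2026) gives bounds of the form $C^H\operatorname{poly}(1/\epsilon)$ with $C>A$. To our knowledge, the rate $A$ was known only for deterministic problems and for open-loop plans, which ignore all observations (Bubeck and Munos, 2010).

In this paper we show that the optimal rate is $A$ in general. For every $\delta>0$, time $O((A+\delta)^H)$ suffices to estimate the value within any $\epsilon\ge\exp(-H^{1/4})$, with no restriction on $B$ or on the transition probabilities (Theorem 1). For example, a complete binary tree with $N$ leaves in which decisions alternate with coin flips can be evaluated in time $N^{1/2+o(1)}$. The same bound applies to saddle-point gaps and to playing a near-best response.

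Our starting point is that $T$ iterations of an external-sampling regret minimizer, run at *all* states, can be replayed locally at cost $A^H\binom{H+T}{T}$. This is affordable when $T\ll H$, but standard regret bounds are vacuous in that range. We therefore maximize the *logarithm* of a payoff, for which sampling introduces no expected regret. We then design payoffs for which each iteration either moves the strategy a large distance toward the optimal one or certifies a better lower bound on the value.

Several ingredients are borrowed. The update is a sampled form of the relative payoff procedure analyzed by Dayan and Hinton (1997). Local replay of an iterative algorithm follows Parnas and Ron (2007). Subtracting a baseline martingale is standard in stochastic control and in games (Brown et al., 2010; Schmid et al., 2019). The idea of trading a large decrease in one potential against a small gain in another comes from the vertex-cover algorithm of Bar-Yehuda et al. (2017).

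## 2 Preliminaries

### 2.1 Best Responses in Extensive-Form Games

Fix the opponent's strategy in a perfect-recall EFG. The responding player faces a *decision problem* on a tree with root $r$. Its *states* are the player's information sets and the leaves of the game. We identify a state with the history that leads to it.

At a state $s$ of depth less than $H$, the player picks one of $A$ actions $a$ and moves to a random successor. We write $Pg(s,a)$ for the expectation of a function $g$ at that successor. States of depth $H$ are leaves, with payoffs $u\in[0,1]$. Dummy moves and duplicate actions bring any problem into this form, with one extra level for an initial observation. The optimal value is $V=u$ at leaves and $V(s)=\max_a PV(s,a)$ elsewhere.

**Access.** Given a state already generated and an action, we can draw an independent successor. We can also read the payoff of a leaf. These operations and arithmetic have unit cost. In a game, a successor is drawn by sampling a node from the player's posterior over the information set and simulating forward. This is immediate under perfect information, and in poker it takes a pass over the opponent's possible hands.

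**Notation.** Throughout, $A\ge2$ is fixed, $H$ is large, and logarithms are natural. Trajectories are written $s_0,a_0,s_1,\dots$, with $s_h=s_H$ for $h>H$. We write $\mathbb E^\pi$ for expectation over a trajectory of a behavioral strategy $\pi$, and $\mathbb E^*$ for that of one fixed pure optimal strategy. We measure progress by

$$\langle g\rangle:=\sum_{h<H}\mathbb E^*[g(s_h)],\qquad \Phi(\pi):=\sum_{h<H}\mathbb E^*\Big[\log\frac1{\pi(a_h\mid s_h)}\Big].$$

Note that $\Phi\ge0$, and that $\Phi=H\log A$ for the uniform strategy. The algorithm computes neither quantity.

### 2.2 Sparse Sampling and Multilevel Estimation

Following Kearns et al. (2002), replace each transition by the uniform distribution on $b=\lceil(H/\epsilon)^4\rceil$ independent successors, generated on demand. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every empirical average of $V$ is within $\epsilon/H$ of its mean. The root value then changes by at most $\epsilon$. So we may assume that every action has $b$ equally likely successors.

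We also need the following form of multilevel Monte Carlo, proved for completeness in Appendix A.1.

**Lemma 1.** *There is a constant $C=C(A)\ge2$ such that the value of any problem of depth at most $j$, with at most $A+1$ actions per state, can be estimated within $\omega$, with probability $1-p$, in time $O(C^j\omega^{-3}\log(2/p))$.*

## 3 Stochastic Regret Minimization with Logarithmic Payoffs

### 3.1 Regret Guarantees when Successors are Sampled

The *window* of length $k$ at a state $o$ is the subtree below $o$, cut off after $k$ moves or at the leaves. Let $f>0$ be a payoff on its end states $e$. We write $\pi[e]$ for the product of the action probabilities of $\pi$ on the path from $o$ to $e$, that is, its sequence form.

A *run* starts from a fully mixed strategy $\pi^1$. At iteration $t$, every pair $(s,a)$ in the window draws an independent successor $s^t_a$. We set $v^t=f$ at end states, and elsewhere

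$$v^t(s)=\sum_a\pi^t(a\mid s)\,v^t(s_a^t),\qquad \pi^{t+1}(a\mid s)=\pi^t(a\mid s)\,\frac{v^t(s_a^t)}{v^t(s)}.\tag{1}$$

Thus $v^t(s)$ is an external-sampling estimate started at $s$. Every state is updated in every iteration, although Section 4.2 will evaluate only a few of them.

For trajectories started at $o$, define

$$\gamma(o):=\mathbb E^*[\log f(e)],\qquad g^T(o):=\mathbb E\,\mathbb E^*\Big[\log\frac{\pi^{T+1}[e]}{\pi^1[e]}\Big],$$

where $\mathbb E$ averages over the samples of the run.

**Proposition 1.** *For all $t$, $\mathbb E[v^t(o)]=\mathbb E\,\mathbb E^{\pi^t}[f]$. For all $T\ge0$,*

$$\sum_{t=1}^T\big(\gamma(o)-\mathbb E[\log v^t(o)]\big)=g^T(o).$$

*Proof.* The strategy $\pi^t$ depends only on earlier iterations, so the first claim follows by backward induction.

Let $\psi(s)=\mathbb E[\log v^t(s)]$. The value of $v^t$ at a child of $s$ depends only on samples drawn at or below that child, so it is independent of $s_a^t$. By (1),

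$$\mathbb E\Big[\log\frac{\pi^{t+1}(a\mid s)}{\pi^t(a\mid s)}\Big]=P\psi(s,a)-\psi(s).$$

Along the optimal trajectory, these terms telescope in expectation to $\gamma(o)-\psi(o)$. Now sum over $t$. ∎

The left-hand side is the regret in logarithmic payoff. It equals the progress made toward the optimal strategy, and it is at most $\mathbb E^*[\log(1/\pi^1[e])]$ for every $T$.

### 3.2 Connection to Best Responses

A *lower bound* is a function $L$ with $0\le L\le V$ and $L=u$ at leaves. Define

$$\mathcal BL(s):=\max\{L(s),\ \max_aPL(s,a)\},$$

with $\mathcal BL=L$ at leaves. Then $\mathcal B^iL(s)$ is the best expected value of $L$ obtainable by playing at most $i$ moves and stopping. It is again a lower bound.

Put $\omega=H^{-2}$. We estimate $\mathcal B^iL$ within $\omega/2$ by Lemma 1, treating stopping as an extra action. Subtracting $\omega/2$ and taking running maxima gives functions with

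$$L=L_0\le L_1\le\dots\le L_H,\qquad \mathcal B^iL-\omega\le L_i\le\mathcal B^iL.\tag{2}$$

**Bets.** We use these functions to build the payoff $f$. A *bet* has integer parameters $1\le q\le j\le H/2$ and $\lambda\ge2$, and a loss limit $0<\rho\le1/(2\lambda)$. Its windows have length $k=\lambda j$. Its baseline and drift are

$$F:=\frac1q\sum_{i<q}L_i,\qquad d(s,a):=PF(s,a)-F(s).$$

Along a trajectory from $o=s_h$, write $d_m=d(s_m,a_m)$, with $d_m=0$ for $m\ge H$. Let $\sigma$ be the first $m\in[h,h+k)$ with $|d_h|+\dots+|d_m|>\rho$, and let $\sigma=h+k$ if there is none. Set

$$W:=\sum_{h\le m<\sigma}d_m+L_{2j}(s_\sigma)-F(s_\sigma),\qquad f:=1+\lambda W.$$

In words, the bet collects the drift of the baseline until that becomes risky, and then cashes out with a short lookahead. Since $F\le L_{2j}$, we have $-\rho\le W\le1+\rho$, and hence $1/2\le f\le2\lambda$.

The event $\{m<\sigma\}$ is decided before $s_{m+1}$ is drawn. So, by optional stopping, every strategy $\pi$ satisfies

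$$\mathbb E^\pi[W]=\mathbb E^\pi[L_{2j}(s_\sigma)]-F(o)\le V(o)-F(o).\tag{3}$$

By the first part of Proposition 1, runs therefore certify the value

$$G^T(o):=F(o)+\frac{\max_{t\le T}\mathbb E[v^t(o)]-1}{\lambda}\ \le\ V(o).\tag{4}$$

The second part, together with $\log x\le x-1$ and $F\ge L$, gives

$$\gamma(o)^+\le\frac{g^T(o)^+}{T}+\lambda\big(G^T(o)-L(o)\big)^+.\tag{5}$$

A bet with large $\gamma$ must thus either improve the strategy quickly or improve the lower bound.

**Existence of a good bet.** Fix $\epsilon\in(0,1)$ and a large constant $K\ge2\log A$. Until Section 4.3, hidden constants may depend on $A$, $K$ and $\epsilon$. Choose

$$\lambda_1=\lceil10K/\epsilon\rceil,\qquad \rho_1=\frac{\epsilon}{40K\lambda_1},\qquad \tau=\frac{\epsilon}{10\,(4K/\rho_1+\lambda_1)}.$$

Let $\lambda_2$ be a multiple of $\lambda_1$ with $\log\lambda_2\ge12K/\tau$, and let

$$\rho_2=\frac1{2\lambda_2},\qquad n=\Big\lceil\frac{64K}{\rho_2\tau}\Big\rceil,\qquad j_0=\Big\lfloor\frac{H}{K\lambda_2^n}\Big\rfloor,\qquad k^*=j_0\lambda_2^n.$$

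Then $j_0=\Omega(H)$ and $k^*\le H/K$.

**Proposition 2.** *For large $H$ and every lower bound $L$, at least one of the following holds.*

1. *$\mathcal B^{k^*}L(r)\ge V(r)-\epsilon$.*
2. *$\langle L_j-L\rangle\ge Kj$ for some $j\in[j_0,k^*]$.*
3. *Some bet with $j_0\le q\le j\le k^*$ and $(\lambda,\rho)\in\{(\lambda_1,\rho_1),(\lambda_2,\rho_2)\}$ has $\langle\gamma^+\rangle\ge3Kk$.*

The proof is in Appendix A.2, and its idea is as follows. If the first two alternatives fail, then $L$ rises by $\epsilon$ along the optimal trajectory, while the drift of the baseline has bounded total variation. If the rise is spread out, many small bets are nearly riskless, and their gains add up. If the rise is concentrated, then at some scale it is preceded by a long quiet stretch. A bet across that stretch risks almost nothing and multiplies its stake many times over.

## 4 Computing Best Responses

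### 4.1 The Algorithm

The algorithm maintains a lower bound $L$ and a strategy $\pi$. It cannot tell which alternative of Proposition 2 holds, so it guesses. Wrong guesses still produce valid lower bounds, and only a constant number of guesses is needed.

**Algorithm 1 (one trial).** Start with $\pi$ uniform and $L=0$ away from the leaves. Perform up to $J=\lfloor H/(Kj_0)\rfloor+1=O(1)$ phases, as follows.

1. Draw the parameters uniformly at random: a type (*lookahead* or *bet*), integers $j_0\le q\le j\le k^*$, one of the two pairs $(\lambda,\rho)$, an iteration count $1\le T\le H$, and an offset $0\le c<k=\lambda j$. In a lookahead phase, put $T=0$.
2. If this phase would make $\sum j>H/K$ or $\sum T>(2H\log A)/K$, with sums taken over phases, leave the loop.
3. In a lookahead phase, replace $L$ by $L_j$.
4. In a bet phase, start all runs from $\pi^1=\pi$ and make two updates.
   - At every non-leaf state $o$, average independent runs to obtain $\hat G(o)\in[G^T(o)-\omega,\,G^T(o)]$. Replace $L$ by $\max\{L,\hat G\}$.
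   - At every non-leaf state $o$ whose depth is congruent to $c$ modulo $k$, perform one more run. Within that window, replace $\pi$ by the strategy whose sequence form is $\frac12(\pi[\cdot]+\pi^T[\cdot])$.

Finally, output $L_{k^*}(r)$.

Every estimate of $\mathcal B^iL$ or $G^T$ is made with failure probability $e^{-H^2}$ and clipped to $[0,1]$. For $G^T$ this takes $H^{O(1)}$ runs, because $v^t$ is bounded. The tree has $e^{O(H\log H)}$ states, so all estimates are accurate except with probability $e^{-H^2/2}$. In the analysis we may therefore replace any failed estimate by its exact value.

**Proposition 3.** *With this convention, the output of a trial is at most $V(r)$. With probability at least $H^{-O(1)}$, it is at least $V(r)-2\epsilon$.*

*Proof.* By (2) and (4), $L$ is always a lower bound, which gives the first claim. Also, $L$ never decreases. So if alternative 1 of Proposition 2 ever holds, the output is at least $V(r)-\epsilon-\omega$.

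Let $c_0=K+1+\lceil H/j_0\rceil=O(1)$. Call a phase *good* if $\langle L\rangle$ increases by at least $Kj$ and $\Phi(\pi)$ decreases by at least $KT-c_0$. Since $0\le\langle L\rangle\le H$ and $\Phi\ge0$, any initial sequence of good phases satisfies

$$\sum j\le H/K,\qquad K\sum T\le H\log A+Jc_0.$$

Such a sequence respects both budgets in step 2 and has fewer than $J$ phases. It is therefore enough to show that, as long as alternative 1 fails, it is extended by another good phase with probability $H^{-O(1)}$.

Any particular parameter choice is drawn with probability $H^{-O(1)}$. Under alternative 2, the corresponding lookahead phase is good.

Under alternative 3, take the bet provided. Let $T\ge1$ be the least integer with $\langle(g^T)^+\rangle<KkT$. It exists because $g^T$ is bounded above independently of $T$. By (5), $\langle L\rangle$ increases by at least

$$\frac{3Kk-Kk}{\lambda}-H\omega\ \ge\ Kj.$$

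By minimality, $\langle(g^{T-1})^+\rangle\ge Kk(T-1)$. So some offset $c$ satisfies

$$\sum_{h<H,\ h\equiv c\ (\mathrm{mod}\ k)}\mathbb E^*[g^{T-1}(s_h)^+]\ge K(T-1).$$

The windows at these depths share no moves. In each of them, the new sequence form is at least half of $\pi[\cdot]$ and at least half of $\pi^T[\cdot]$. Hence

$$0\le\mathbb E[\Phi(\pi_{\rm new})]\le M:=\Phi(\pi)-K(T-1)+\lceil H/k\rceil\log2.$$

In particular, $T$ is within the budget, so $T\le H$ is an available choice. Since $M=O(H)$, Markov's inequality gives $\Phi(\pi_{\rm new})\le M+1$ with probability $\Omega(1/H)$. In that event the phase is good. ∎

### 4.2 Lazy Evaluation

Algorithm 1 defines functions on the whole tree. We evaluate them only where they are needed, storing all samples and results.

**Proposition 4.** *Let $S^*=\lfloor(2H\log A)/K\rfloor$. The output of a trial can be computed in time*

$$A^H\binom{H+S^*}{S^*}\,C^{3H/K}\,H^{O(1)}.$$

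*Proof.* After any number of phases, the *record* of a state consists of its values of $L$ and $\pi$ so far, together with the auxiliary quantities described below. States are always visited from the top down.

Let $S$ be the sum of the iteration counts so far. Suppose inductively that, given the records of its ancestors, the record of a state with $\ell$ remaining levels costs at most

$$\Gamma\,A^\ell\binom{\ell+S}{S}.$$

Initially $\Gamma=O(1)$. Consider the next phase.

First extend each record by $L_0,\dots,L_{2j}$, $F$ and $d$. By Lemma 1, this needs the old records of $C^{2j}H^{O(1)}$ descendants. The factor $Ab$ needed to compute $d$ exactly is included in this count. So extended records obey the same bound with $\Gamma'=\Gamma C^{2j}H^{O(1)}$. This completes a lookahead phase.

In a bet phase, the payoff $f$ at an end state is determined by the extended records on its path. Let $Q_t(\ell)$ be the cost of computing $v^1,\dots,v^t$ and $\pi^1,\dots,\pi^{t+1}$ at one state of a run. By (1), this requires $v^i$ at $A$ sampled successors for each $i\le t$. Absorbing arithmetic into $\Gamma'$, we get

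$$Q_t(\ell)\le\Gamma'A^\ell\binom{\ell+S}{S}+A\sum_{i=1}^tQ_i(\ell-1),$$

where the sum is absent at end states. Induction on $\ell$ and Pascal's rule give

$$Q_t(\ell)\le\Gamma'A^\ell\binom{\ell+S+t}{S+t}.$$

The new $L(s)$ needs $H^{O(1)}$ runs rooted at $s$. The new $\pi(\cdot\mid s)$ needs $\pi^T(\cdot\mid s)$ from the run for the window containing $s$, which we add to the record. Its mixing weights are determined by the records of the ancestors of $s$.

So a phase replaces $S$ by $S+T$ and multiplies $\Gamma$ by $C^{2j}H^{O(1)}$. There are $O(1)$ phases and $\sum j\le H/K$. The final lookahead contributes a further factor $C^{k^*}H^{O(1)}$. ∎

### 4.3 The Optimal Rate

For fixed $A$, the bound of Proposition 4 is $A^H\exp(O(H\log K/K))\,H^{O(1)}$, where the constant in the exponential depends only on $A$. Take $K$ large, and return the largest output of polynomially many trials. This estimates the value to any fixed accuracy in time $O((A+\delta)^H)$. Appendix A.3 extends the bound to higher accuracy, which gives our main result.

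**Theorem 1.** *Fix $A\ge2$ and $\delta>0$. For every decision problem of horizon $H$ and every $\epsilon\ge\exp(-H^{1/4})$, the value $V(r)$ can be estimated within $\epsilon$, with probability at least $1-p$, in time*

$$O\big((A+\delta)^H\log(2/p)\big).$$

*The hidden constant depends only on $A$ and $\delta$.*

**Remark.** The base cannot be smaller than $A$. Take a deterministic tree whose leaves are either all zero, or all zero except for one uniformly random leaf of payoff one. Distinguishing these cases with success probability $2/3$ requires reading $A^H/3$ leaves in the worst case.

**Corollary 1.** *Consider a two-player zero-sum perfect-recall EFG with payoff range $\Delta$, in which each player moves at most $H$ times and has at most $A$ actions. Assume the access of Section 2.1, and let $\epsilon\ge H^{-O(1)}$. The saddle-point gap of a given strategy profile can be estimated within $\epsilon\Delta$, with probability $1-p$, in time $O((A+\delta)^H\log(2/p))$. An $\epsilon\Delta$-best response to a given strategy can be played in time $O((A+\delta)^H)$ per move.*

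*Proof.* Rescale payoffs to $[0,1]$. The gap is determined by the two best-response values, so the first claim follows from Theorem 1.

To play, estimate each $PV(s,a)$ within $\epsilon/(4H)$, with failure probability $\epsilon/(2AH)$, and act greedily. Each such quantity is the value of a problem whose first move is forced, and the logarithmic factor is absorbed by decreasing $\delta$. The expected loss is at most $\epsilon/H$ per move. ∎

**Remark.** Since inverse-polynomial accuracy is allowed, the same bounds hold for Markov decision processes with a reward in $[0,1]$ at every step and a fixed absolute error in the total reward.

## 5 Conclusion

We showed that observations have no effect on the exponential cost of computing a best response. Up to a factor $e^{o(H)}$, the cost is that of one external-sampling traversal, and this matches the lower bound for deterministic problems.

The result is asymptotic. The number of phases, and hence the degree of the polynomial factor, grows very quickly as $\delta$ decreases, so the algorithm is not practical as it stands. The true size of the $e^{o(H)}$ factor is open. The proof also concerns one optimizing player, since both potentials are measured along a fixed optimal trajectory. Whether chance moves are equally cheap when both players optimize is a natural next question.

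## A Proofs

### A.1 Multilevel Estimation

*Proof of Lemma 1.* By induction on the remaining depth $i$, we build estimators $\hat V_l(s)$ with mean squared error at most $4^{-l}$ and cost at most $c_i8^l$. Leaves are evaluated exactly, and elsewhere $\hat V_0=0$.

For $l\ge1$, let $l'=l+\lceil\log_4(28(A+1))\rceil$. For each action $a$ and each $m=1,\dots,l'$, average $6^{l'-m}$ independent copies of $\hat V_m(s')-\hat V_{m-1}(s')$, each with a fresh successor $s'$. Sum these averages over $m$ to estimate $PV(s,a)$.

The bias is at most $2^{-l'}$. Each copy has second moment at most $9\cdot4^{-m}$, so the variance is at most $27\cdot4^{-l'}$. The maximum over actions therefore has mean squared error at most $28(A+1)4^{-l'}\le4^{-l}$.

The cost is $O(Ac_{i-1}\sum_m6^{l'-m}8^m)=O(Ac_{i-1}8^{l'})$, so $c_i\le Cc_{i-1}$. Chebyshev's inequality and a median of independent copies finish the proof. ∎

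### A.2 Existence of a Good Bet

*Proof of Proposition 2.* Suppose that alternatives 1 and 2 fail. All expectations below are along the optimal trajectory, and $\mathcal F_m$ is its history up to $s_m$. Because the optimal strategy is pure, $d_m$ is $\mathcal F_m$-measurable.

The failure of alternative 1 gives $\mathbb E^*L(s_h)\le V(r)-\epsilon$ for all $h\le k^*$. Since $\mathbb E^*L(s_H)=V(r)$, every $k\le k^*$ satisfies

$$\sum_{h<H}\mathbb E^*[L(s_{h+k})-L(s_h)]\ge\epsilon k.\tag{6}$$

Take any baseline with $q\in[j_0,k^*]$. By (2), $PL_i(s,a)\le L_{i+1}(s)+\omega$, and so $d\le(L_q-L)/q+\omega$. The failure of alternative 2 then gives $\mathbb E^*\sum_md_m^+\le K+1$. Moreover, $\mathbb E^*\sum_md_m=V(r)-F(r)\ge0$ and $F\le L_q$. Hence

$$\mathbb E^*\sum_m|d_m|\le4K,\qquad \langle F-L\rangle\le Kq.\tag{7}$$

**Choice of scale.** For the baseline with $q=j_0$, put $d_m=0$ for $m<0$ and define

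$$\phi_i(h):=\min\Big\{\rho_2,\sum_{h\le m<h+i}|d_m|\Big\},\qquad \mu(i):=\frac1i\sum_{h\in\mathbb Z}\mathbb E^*\phi_i(h).$$

By (7), $0\le\mu\le4K$. So among the scales $j_0,j_0\lambda_2,\dots,j_0\lambda_2^n$ there are consecutive ones, $k/\lambda_2$ and $k$, with

$$\mu(k/\lambda_2)-\mu(k)\le4K/n.\tag{8}$$

Fix this $k$, and define the predictable rise of $L$ by

$$\alpha(s_h):=\max_{0\le i\le k}\mathbb E^*[L(s_{h+i})\mid\mathcal F_h]-L(s_h)\in[0,1].$$

It vanishes at leaves. We distinguish two cases.

**Case 1: $\langle(\alpha-\tau)^+\rangle\le\tau k$.** Use the bet with $(\lambda,\rho)=(\lambda_1,\rho_1)$ and $q=j=k/\lambda_1$. In this case $F$ and $d$ refer to that bet.

For the window at $s_h$, let

$$D_h=\sum_{h\le m<\sigma}d_m,\qquad \nu_h=\sum_{h\le m<h+k}|d_m|.$$

Then $W\ge D_h$ and $|D_h|\le\min\{\rho,\nu_h\}$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\log f\ge\lambda D_h-\lambda^2\rho\,\nu_h.\tag{9}$$

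We have $\mathbb E^*D_h=\mathbb E^*[F(s_\sigma)-F(s_h)]$, so we need a lower bound on $\mathbb E^*F(s_\sigma)$. For $i<j$, put $m_i=\min\{\sigma+i,h+k\}$. By (2) and the definition of $\alpha$,

$$\mathbb E^*L_i(s_\sigma)\ge\mathbb E^*L(s_{m_i})-\omega\ge\mathbb E^*L(s_{h+k})-\omega-\mathbb E^*\big[\alpha(s_{m_i})\mathbf 1\{m_i<h+k\}\big].$$

The times $m_i$ below $h+k$ are distinct. They exist only if $\sigma<h+k$, which has probability at most $\mathbb E^*\nu_h/\rho$. Averaging over $i$ and using $\alpha\le\tau+(\alpha-\tau)^+$, we obtain

$$\mathbb E^*F(s_\sigma)\ge\mathbb E^*L(s_{h+k})-\omega-\frac\tau\rho\,\mathbb E^*\nu_h-\frac1j\sum_{h\le m<h+k}\mathbb E^*(\alpha(s_m)-\tau)^+.$$

Now sum over $h<H$. Each time $m$ lies in at most $k$ windows. In particular, $\sum_h\mathbb E^*\nu_h\le4Kk$. By (6), (7), (9) and the assumption of this case,

$$\langle\gamma\rangle\ge\lambda k\Big[\epsilon-\frac K\lambda-\tau\Big(\frac{4K}\rho+\lambda\Big)-4K\lambda\rho-\frac{H\omega}k\Big].$$

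Each of the four subtracted terms is at most $\epsilon/10$ for large $H$. Therefore $\langle\gamma^+\rangle\ge\lambda_1k\epsilon/2\ge3Kk$.

**Case 2: $\langle(\alpha-\tau)^+\rangle>\tau k$.** Use the bet with $(\lambda,\rho)=(\lambda_2,\rho_2)$, $q=j_0$ and $j=k/\lambda_2$. Split the window at $s_h$ into $\lambda$ blocks of length $j$, and let

$$X_h:=\sum_{i<\lambda}\phi_j(h+ij)-\phi_k(h).$$

By subadditivity, $X_h\ge0$ for every integer $h$. Summing over all integers and applying (8) gives

$$\sum_{0\le h<H}\mathbb E^*X_h\le k\big(\mu(j)-\mu(k)\big)\le4Kk/n.\tag{10}$$

If $\sigma<h+k$, the blocks that start at or before $\sigma$ already contribute at least $\rho=\phi_k(h)$ to the sum in $X_h$. Consequently,

$$\sum_{\text{blocks starting at }g>\sigma}\phi_j(g)\le X_h.\tag{11}$$

We now show that the bet captures almost all of $\alpha(s_h)$. Until (13), condition on $\mathcal F_h$. Let $t\in[h,h+k]$ be a time attaining the maximum in the definition of $\alpha(s_h)$. Let $\sigma'$ be the first block boundary after $\sigma$, with $\sigma'=\sigma$ if $\sigma=h+k$. Let $\sigma''$ be the point of $[\sigma,\sigma']$ closest to $t$.

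The time $\sigma''$ is known at time $\sigma$ and is at most $j$ steps later. Since $F\le\mathcal B^jL$, (2) gives

$$\mathbb E^*L_{2j}(s_\sigma)+\omega\ \ge\ \mathbb E^*F(s_{\sigma''})=\mathbb E^*F(s_t)+\mathbb E^*\sum_{t\le m<\sigma}d_m-\mathbb E^*\sum_{\sigma'\le m<t}d_m.\tag{12}$$

The first sum is at least $-\rho$, by the definition of $\sigma$.

For the second sum, consider a block starting at $g<t$, and put $g'=\min\{g+j,t\}$. Let $\zeta$ be the first $m\in[g,g')$ with $|d_g|+\dots+|d_m|>\rho$, or $g'$ if there is none. By optional stopping,

$$\mathbb E^*\Big[\sum_{g\le m<g'}d_m\,\Big|\,\mathcal F_g\Big]=\mathbb E^*\Big[\sum_{g\le m<\zeta}d_m+F(s_{g'})-F(s_\zeta)\,\Big|\,\mathcal F_g\Big]\le\frac2\rho\,\mathbb E^*[\phi_j(g)\mid\mathcal F_g].$$

Indeed, the sum before $\zeta$ is at most $\phi_j(g)$. The remaining difference is at most $1$, and it vanishes unless $\phi_j(g)=\rho$.

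The event $\{g>\sigma\}$ belongs to $\mathcal F_g$. So by (11), the last expectation in (12) is at most $(2/\rho)\mathbb E^*X_h$. Combining this with (3) and $F\ge L$,

$$\mathbb E^*[W+\rho\mid\mathcal F_h]\ge\alpha(s_h)-Y_h,\qquad Y_h:=(F-L)(s_h)+\omega+\frac2\rho\,\mathbb E^*[X_h\mid\mathcal F_h]\ge0.\tag{13}$$

Finally, $f=\frac12+\lambda(W+\rho)$ with $0\le W+\rho\le2$. Put $\Lambda=\frac12\log\lambda\ge6K/\tau$. Concavity of the logarithm gives

$$\log f\ge\Lambda(W+\rho)-1\ge\Lambda(W+\rho-\tau).$$

By (13), $\gamma(s_h)^+\ge\Lambda[(\alpha(s_h)-\tau)^+-Y_h]$. Summing over $h$ and using (7) and (10),

$$\langle\gamma^+\rangle\ge\Lambda k\Big[\tau-\frac K{\lambda_2}-\frac{8K}{\rho_2n}-\frac{H\omega}k\Big]\ge\frac{\Lambda\tau k}2\ge3Kk.\qquad∎$$

### A.3 Higher Accuracy

*Proof of Theorem 1.* We may assume that $\epsilon<1$ and that $H$ is large, since Lemma 1 covers bounded $H$. Apply sparse sampling with accuracy $\epsilon/2$, so that $b=e^{O(H^{1/4})}$.

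Cut the tree into $M=\lceil H^{1/3}\rceil$ slabs of $k=\lceil H/M\rceil$ levels. The necessary padding costs a factor of at most $A^M=e^{o(H)}$. Fix a small $\theta\in(0,1)$. By Propositions 3 and 4 and a median of repetitions, a depth-$k$ problem with payoffs in a fixed bounded interval can be solved within $\theta$, with failure probability $e^{-H^2}$, in time $A^ke^{\theta k}H^{O(1)}$.

All estimates below use this failure probability and are stored. There are only $e^{O(H^{5/4})}$ of them, even if they are defined at every state and every accuracy that arises. So we may assume that all are accurate.

Let $Q_i(w)$ be the cost of estimating $V$ within $w$ at a state $o$ with $i$ slabs below it. This cost is $O(1)$ if $i=0$ or $w\ge1$. We construct an estimate of accuracy $(1+3\theta)w$ from two recursive estimates at the bottom of the first slab: a fine one $u_1$ of accuracy $w$, and a coarse one $u_2$ of accuracy $2w$. Both are clipped to $[0,1]$.

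**Residual problem.** Let $V_1$ and $V_2$ be the value functions of the slab with end payoffs $u_1$ and $u_2$. Then $|V_1(o)-V(o)|\le w$. By Lemma 1, obtain a function $U$ within $\theta w/(2k)$ of $V_2$, with $U=u_2$ at the bottom of the slab. Give each action the cost

$$\frac{\max_{a'}PU(s,a')-PU(s,a)}{w}\ge0.$$

Every state has an action of cost zero. Let $\kappa$ be the total cost of a trajectory, and let $y=(u_1-u_2)/w\in[-3,3]$ at its end.

Since $V_2$ satisfies the Bellman equation, $|\max_aPU(s,a)-U(s)|\le\theta w/k$. Telescoping $U$ along the trajectory gives

$$\big|V_1(o)-U(o)-w\,\beta\big|\le\theta w,\qquad \beta:=\max_\pi\mathbb E^\pi[y-\kappa].$$

**Truncation.** Let $R=36/\theta$ and $\beta_R=\max_\pi\mathbb E^\pi[y-\min\{\kappa,R\}]$. Then $\beta_R\ge\beta\ge-3$, so a strategy attaining $\beta_R$ has $\mathbb P(\kappa>R)\le6/R$.

Modify this strategy so that it switches to zero-cost actions just before its cost would exceed $R$. When it switches, its untruncated payoff is at least $-3-R$, whereas the original truncated payoff was at most $3-R$. Hence $\beta\ge\beta_R-36/R=\beta_R-\theta$.

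The truncated problem has payoffs in a fixed interval, so we can compute an estimate $\hat\beta$ of $\beta_R$ within $\theta$. Then $U(o)+w\hat\beta$ is within $(1+3\theta)w$ of $V(o)$.

**Cost.** Each truncated payoff needs one value of $u_1$ and $O(kAb)$ values of $U$. Every accuracy that arises is at least $(\epsilon/2)(1+3\theta)^{-M}=e^{-o(k)}$, and $b=e^{o(k)}$. By Lemma 1, these values of $U$ need at most $C^{2k}$ operations and evaluations of $u_2$. Thus

$$Q_i\big((1+3\theta)w\big)\le A^ke^{\theta k}H^{O(1)}\big[Q_{i-1}(w)+C^{2k}Q_{i-1}(2w)\big].$$

Unrolling from $Q_M(\epsilon/2)$ gives at most $2^M$ branches. A branch ends once its accuracy reaches $1$, so it takes the second term at most $\log_2(2/\epsilon)+5\theta M+1$ times. Since $k\log(2/\epsilon)=O(H^{11/12})$,

$$Q_M(\epsilon/2)\le A^H\exp\big(\theta(1+10\log C)H+o(H)\big).$$

For small enough $\theta$, this is $O((A+\delta)^H)$. The estimate is accurate with probability $1-o(1)$, and a median of $O(\log(2/p))$ independent repetitions gives the stated confidence. ∎
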